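# One Patch Can Destroy a Certificate: The Limits of Post-deployment Patch Robustness Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier may receive inputs that are already patched, so its robustness certificates should remain available on such inputs. Smoothing-based and masking-based defenders have each been redesigned to this end. However, it has been unknown whether every efficient certified recovery defender admits such a redesign. We prove that a lossless redesign always exists if and only if all disjoint NP pairs have small separating circuits, which is false if one-way functions exist. In that case the failure can be nearly total. On one task, an efficient defender certifies every benign sample against $\Omega(n)$ patches, where $n$ measures the ratio of image area to patch area. After a single blank patch, no efficient defender of any design noticeably beats a constant classifier in certified accuracy against $n^{\varepsilon}$ patches. We also determine every implication between certificates with fixed patch budgets. In particular, certification against three patches always yields a round-trip certificate, whereas certification against two does not. For growing budgets, exponential hardness implies that a general conversion is efficient exactly when double masking is.

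## 1 Introduction

Adversarial patches [Brown et al., 2017] model physical attacks on deep learning systems. Certified recovery defends against them by proving that all patched neighbors of a sample receive the same label. Such certificates are usually evaluated on benign samples before deployment. After deployment, the defender sees only the possibly patched input, and a certificate on that input tells a downstream task that the returned label is benign.

Yatsura et al. [2023] obtained such certificates for smoothing. Zhou et al. [2026] observed that existing masking-based defenders cannot certify adversarially patched versions of certified samples, and designed MRCert to do so. Its condition for round-trip certification against one patch coincides with the earlier condition for ordinary certification against two patches. This suggests a general principle: after $t$ patches, a certificate against $b$ patches should leave a certificate against $b-t$ patches, provided that the defender is suitably redesigned.

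However, both constructions depend on the mechanism of the underlying defender. They leave open whether post-deployment certification is only a matter of design, or a harder problem than pre-deployment certification.

We settle this question for defenders computed by arbitrary polynomial-size circuits. The principle is equivalent to the separability of all disjoint NP pairs, so it fails under standard cryptographic assumptions. Our lower bounds allow the base model, the label recovery function and the certification function all to be replaced, with full knowledge of the task and unlimited training time.

The main contribution of this paper is threefold.

1. It classifies all implications between efficient certificates with fixed patch budgets (Theorem 1).
2. It proves a dichotomy: either post-deployment certification is always lossless, or one blank patch can reduce the certifiable number of patches from $\Omega(n)$ to below $n^\varepsilon$ (Theorem 2).
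3. Under exponential hardness, it determines which post-deployment guarantees always survive for growing budgets, and shows that double masking attains them (Theorem 3).

## 2 Preliminaries

Our main notation is as follows. Logarithms are binary.

- $x$, $\hat x$: a benign sample and an arbitrary input
- $g$, $c$: a label recovery function and a certification function
- $\mathbb P$: the patch region set
- $\mathbb A^j(x)$: all images within $j$ patches of $x$
- $\hat x\odot M$: the mutant of $\hat x$ with the pixels covered by mask $M$ set to zero
- $(a,b)$, $(t,r)$: the budgets of a given and a desired defender

### 2.1 Patch Attacks and Certified Recovery

**Model and patch.** An image is a binary $2qp\times 2qp$ array, and $\mathbb P$ consists of all $p\times p$ squares inside it. Put $n=q^2$, so the image has $4n$ times the area of a patch. The set $\mathbb A^j(x)$ contains the images that agree with $x$ outside a union of at most $j$ regions of $\mathbb P$. We extend this notation to sets of images. The relation is symmetric, and $\mathbb A^i(\mathbb A^j(x))=\mathbb A^{i+j}(x)$.

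Divide the image into $n$ blocks of side $2p$, and call the top-left $p\times p$ quadrant of each block a **tile**. Every tile is a patch region, and every patch region meets at most one tile. To *blank* a region is to set it to zero.

**Certified recovery.** A defender is a pair $\langle g,c\rangle$ of Boolean functions on images. It *certifies $\hat x$ with label $y$* if $c(\hat x)=1$ and $g(\hat x)=y$. It is **$r$-sound** if, for every input $\hat x$,
$$c(\hat x)=1\implies g\text{ is constant on }\mathbb A^r(\hat x).$$
An $r$-sound defender never certifies two images within $2r$ patches with different labels, because some image is within $r$ patches of both.

On a distribution of labeled inputs $(\hat x,y)$, we write $acc_{clean}=\Pr[g(\hat x)=y]$ and $acc_{cert}=\Pr[g(\hat x)=y\wedge c(\hat x)=1]$. A distribution is *balanced* if both labels are equally likely.

### 2.2 Post-deployment Robustness Certificate

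A **task** is a pair $(X_0,X_1)$ of disjoint sets of benign samples. A **$(t,r)$-defender** for it is an $r$-sound defender that certifies every image in $\mathbb A^t(X_y)$ with label $y$, for both $y$.

Thus $(0,b)$ is pre-deployment certification against $b$ patches, $(1,1)$ is round-trip certification, and $(t,0)$ is robustness without a certificate. If $\langle g,c\rangle$ is an $(a,b)$-defender, then $\langle g,1\rangle$ is an $(a+b,0)$-defender.

The *size* of a defender is the number of gates in a circuit computing $g$ and $c$. All two-input gates are allowed, and constants are free. A *task family* has one task for each of infinitely many $n$, with $p\le\mathrm{poly}(n)$. *Efficient* means of size $\mathrm{poly}(n)$, which covers networks of polynomial size and precision together with any polynomial-time verifier. All budgets are at most $n$.

We write
$$(a,b)\Rightarrow(t,r)$$
if every task family with efficient $(a,b)$-defenders has efficient $(t,r)$-defenders for all large $n$. The task can be taken to be the set of samples on which the given defender succeeds. Hence an implication preserves the corresponding certified accuracy on every data distribution.

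### 2.3 Disjoint NP Pairs

A **pair** $V$ of size $s\ge2$ consists of circuits $V_0,V_1$, each with at most $s$ inputs and $s$ gates, such that the sets
$$L_y=\{u:\exists\omega,\ V_y(u,\omega)=1\}$$
of equal-length strings are disjoint. We call $\omega$ a *$y$-witness* for the instance $u$, and write $m$ for the length of the 1-witnesses. Let $\mathrm{sep}(V)$ be the least size of a circuit that equals $y$ on $L_y$ for both $y$.

- **INSEP:** there is no constant $K$ with $\mathrm{sep}(V)\le s^K$ for all pairs. Equivalently, some sequence of pairs with $s\to\infty$ has $\mathrm{sep}(V)=s^{\omega(1)}$.
- **INSEP$_\gamma$:** for all large $m$, some pair of size $\mathrm{poly}(m)$ has $\mathrm{sep}(V)\ge2^{\gamma m}$.

INSEP is the non-uniform form of the inseparability hypothesis of Grollmann and Selman [1988]. It implies $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

INSEP follows from one-way functions secure against circuits. These give a pseudorandom generator $G:\{0,1\}^m\to\{0,1\}^{3m}$ [Håstad et al., 1999]. Following Naor [1991], choose a string $z$ not of the form $G(\omega)\oplus G(\omega')$, and let $L_y=\{G(\omega)\oplus yz\}$. Both sets are pseudorandom, so no small circuit separates them. In the same way, a generator secure against size $2^{\Omega(m)}$ gives INSEP$_\gamma$ for some $\gamma>0$.

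## 3 Motivation and Challenges

Without a limit on computation, only the sum of the two budgets matters.

**Property 1 (Conversion with unlimited computation).** *If $t+r\le a+b$, every task with an $(a,b)$-defender has a $(t,r)$-defender. For fixed budgets with $t+r>a+b$, some task family has efficient $(a,b)$-defenders and no $(t,r)$-defenders of any size.*

*Idea of proof.* Keep $g$, and certify an input by evaluating $g$ on all its neighbors. For the converse, place two benign samples $2(a+b)+1$ patches apart. All formal proofs are in Appendix A.

Any obstacle within this budget must therefore be computational. Establishing one faces two challenges.

*The defender can be redesigned.* The hardness of verifying a particular network does not rule out an easily verified network for the same task. MRCert itself shows that the failure of one certification function need not be inherent.

*The task must remain certifiable.* A task without efficient robust classifiers is of no use here. We need an efficient classifier that is robust, and an efficient certificate of that fact on every benign sample. The certificate must also be sound on all inputs, against unbounded attackers.

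## 4 Methodology

### 4.1 Overview

We give two conversions and two hard tasks. The first conversion uses masks. It needs no assumption, but spends two patches of budget for each additional certified patch. The second is lossless, but needs separating circuits. The first hard task shows that the factor two cannot otherwise be avoided. The second shows that the number of mutants cannot be avoided either.

### 4.2 Converting a Certified Defender

The double masking of PatchCleanser [Xiang et al., 2022] can be applied to a whole defender in place of a base model. Let $\mathbb M$ be a mask set such that any $\Delta$ patch regions are covered by one mask. Define
$$
\begin{aligned}
g'(\hat x)&:=[\,\exists M_1\in\mathbb M,\ \forall M_2\in\mathbb M,\ g(\hat x\odot M_1\odot M_2)=1\,],\\
c'(\hat x)&:=[\,\langle g,c\rangle\text{ certifies all }\hat x\odot M_1\odot M_2\text{ with one common label}\,].
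\end{aligned}\tag{1}
$$
A larger spare budget $\sigma$ permits larger masks, and hence fewer of them.

**Lemma 1 (Conversion by masking).** *Let $\Delta\ge1$ and $2\Delta\le\sigma\le a$. An $(a,b)$-defender of size $S$ yields an $(a-\sigma,b+\Delta)$-defender of size $O(Q^2(S+1))$, where $Q=|\mathbb P|^\Delta$. If $\sigma\ge8\Delta$, one may take $Q=(350n/\sigma)^\Delta$.*

Being close to a certified image is an NP property, witnessed by that image. Soundness makes these properties disjoint for the two labels. Three successive separations then produce a new defender.

**Lemma 2 (Conversion by separation).** *If INSEP fails, then $(a,b)\Rightarrow(t,r)$ whenever $a\le t$ and $t+r\le a+b$. The budgets may depend on $n$.*

### 4.3 Needs in Certifying Patched Samples

Our **first insight** is that the evidence for a label and the evidence for its robustness can be stored with different redundancy. A classifier can return 0 because it sees no 1-witness. To certify that answer, it may need a 0-witness, which shows that no attacker can supply a 1-witness. Removing the 0-witness leaves the classifier robust but removes the proof.

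**The repetition task.** Fix a pair $V$ and budgets with $t+2r\le n$. Every tile has a header field and a witness field. A benign sample of label $y$ has one instance $u\in L_y$ in all headers.

- If $y=1$, the first $t+2r$ tiles hold a 1-witness for $u$.
- If $y=0$, the first $t$ tiles hold a 0-witness for $u$.

All other pixels are zero. A patch side $p=O(\sqrt s)$ suffices.

**Lemma 3 (Repetition task).** *Let $a+b<n/2$.*

1. *If $a<t$ and $a+b<t+2r$, the task has an $(a,b)$-defender of size $\mathrm{poly}(n,s)$.*
2. *The same holds if $a+2b<t+2r$.*
3. *A $(t,r)$-defender of size $S$ yields a circuit of size $S+1$ separating $L_0$ from $L_1$.*

*Parts 2 and 3 also hold without $V_0$, when $L_0$ is the complement of $L_1$ and zeros replace the 0-witnesses.*

These lemmas match in every case.

**Theorem 1 (All implications for fixed budgets).** *Fix integers $a,b,t,r\ge0$. Then $(a,b)\Rightarrow(t,r)$ if and only if the applicable condition below holds.*

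| Budgets | Complexity alternative | Condition |
|---|---|---|
| $t>a$ | INSEP fails | $t+r\le a+b$ |
| $t>a$ | INSEP holds | $t+2r\le a+b$ |
| $t\le a$ | $\mathsf{NP}\subseteq\mathsf{P/poly}$ | $t+r\le a+b$ |
| $t\le a$ | $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ | $t+2r\le a+2b$ |

### 4.4 Certificates That Do Not Survive One Patch

The repetition task loses only a factor two, because a defender can count the surviving copies of a witness. A larger loss requires evidence that is hard to remove but appears easy to remove.

Our **second insight** is to write the witness in the *positions of missing keys*. Some tiles, called *slots*, each have an instance $v_i$ of the pair. A *key* for slot $i$ is a 1-witness for $v_i$, and a slot without a key is a *hole*. If $v_i\in L_0$, no attacker can fill the hole. Yet without a 0-witness for $v_i$, an efficient defender cannot tell it from a hole that one patch could fill.

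An attacker can also create holes, so the witness must be readable from a much larger set of positions.

**Lemma 4 (Encoding by positions).** *Let $N$ be a power of two, $1\le k\le\sigma$, and $\beta\ge1$ an integer with $8\sigma2^\beta\le N$. There is a map $D$ from $\{0,1\}^{k\beta}$ to subsets of $[N]$ of size at most $k$, and a decoder with the following property. Given $H\subseteq[N]$, it lists at most $10\sigma\log N$ strings. If $|H|\le2\sigma$, the list includes every $\alpha$ with $D(\alpha)\subseteq H$. Both $D$ and the decoder have circuits of size $\mathrm{poly}(N)$.*

**The hole task.** Fix a pair $V$ and parameters
$$a<t,\qquad a+b\le n/64,\qquad \sigma=a+b-t,\qquad 1\le k\le\sigma .$$
Let $N$ be the largest power of two not exceeding $n/2$, and let $\beta=\lfloor\log(N/(8\sigma))\rfloor$. Since $N>n/4\ge16\sigma$, we have $\beta\ge1$ and $\beta>\log(n/\sigma)-6$. Consequently,
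$$\beta\ge\tfrac17\log(n/\sigma).\tag{2}$$
For a 1-witness $\omega$, let $D(\omega)$ encode its first $k\beta$ bits, padded with zeros if necessary. Put $\ell=\max(0,m-k\beta)$.

A **record** is a tuple $\rho=(y,u,\omega,(v_i,\omega_i)_{i\in[N]})$. Put $D_\rho=D(\omega)$ if $y=1$, and $D_\rho=\emptyset$ if $y=0$. The record is *valid* if

- $\omega$ is a $y$-witness for $u$;
- $\omega_i$ is a 0-witness for $v_i$ for each $i\in D_\rho$;
- $\omega_i$ is a 1-witness for $v_i$ for each $i\notin D_\rho$.

Each valid record defines a benign sample $x(\rho)$ of label $y$. Every tile holds the header $(u,v_1,\dots,v_N)$. The first $t$ tiles also hold $\rho$. The next $N$ tiles are the slots, and slot $i$ holds the key $\omega_i$ if $i\notin D_\rho$. All other pixels are zero. A patch side $p=O(\sqrt{ns})$ suffices.

To put a distribution on this task, we turn worst-case inseparability into indistinguishability. Two distributions are *$(S,\eta)$-indistinguishable* if, for every circuit of size at most $S$, the acceptance probabilities under them differ by at most $\eta$.

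**Lemma 5 (Hard distributions).** *There is a constant $K$ with the following property. If $S\ge1$, $0<\eta<1$ and $\mathrm{sep}(V)>KSs/\eta^2$, then there are $(S,\eta)$-indistinguishable distributions $\mu_0$ on $L_0$ and $\mu_1$ on $L_1$.*

Draw a record as follows. Choose $y$ uniformly, and draw $u\sim\mu_y$ together with a witness. Then independently draw each $v_i$ with a witness, from $\mu_0$ if $i\in D_\rho$ and from $\mu_1$ otherwise. Let $\mathbb D_{pat}$ be the distribution of $x(\rho)$, labeled $y$, with its first $t$ tiles blanked.

**Lemma 6 (Hole task).** *The task has an $(a,b)$-defender of size $\mathrm{poly}(n,s)+O(2^\ell\sigma s\log n)$. If $\mu_0,\mu_1$ are $(S+1,\eta)$-indistinguishable, then every $r$-sound defender of size at most $S$ satisfies, on $\mathbb D_{pat}$,*
$$acc_{cert}\le\tfrac12+\tfrac12(k+1)\eta\qquad\text{if }2r\ge k,\tag{3}$$
$$acc_{clean}+acc_{cert}\le1+(k+1)\eta\qquad\text{if }r\ge k.\tag{4}$$

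Taking $t=1$ and $k$ much smaller than $\sigma$ gives our main theorem.

**Theorem 2 (Dichotomy for post-deployment certification).**

1. *If INSEP fails, then $(0,b)\Rightarrow(t,b-t)$ for all budgets $t(n)\le b(n)$.*
2. *If INSEP holds, then for every $\varepsilon\in(0,1)$ there is a task family, with balanced distributions of benign samples, having the following properties. An efficient defender certifies every benign sample, with its correct label, against $\lfloor n/64\rfloor$ patches. After one fixed patch region is blanked, every efficient $\lceil n^\varepsilon\rceil$-sound defender satisfies*
$$acc_{clean}+acc_{cert}\le1+1/n$$
*on the patched samples, for all large $n$. If one-way functions exist, the distributions can be sampled by polynomial-size circuits.*

In the second case, a defender that classifies 99% of the patched samples correctly has certified accuracy at most $1\%+o(1)$ on them. No efficient defender exceeds certified accuracy $1/2+o(1)$, and a constant classifier already attains $1/2$. Nevertheless, the original label recovery function is correct and robust against $\lfloor n/64\rfloor-1$ further patches at every one of these samples.

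Lemma 6 is quantitative enough to match Lemma 1.

**Theorem 3 (Optimality of masking).** *Let $a<t$, $r\ge1$ and $t+r\le a+b\le n/64$, and put $\sigma=a+b-t$.*

1. *Assume INSEP$_\gamma$ for some $\gamma>0$, and let the budgets depend on $n$. Then $(a,b)\Rightarrow(t,r)$ if and only if*
$$2r\le\sigma\ \text{ for all large }n\qquad\text{and}\qquad r\log(n/\sigma)=O(\log n).$$
2. *Let the budgets be fixed, with $\sigma\ge8r$. Masking converts an $(a,b)$-defender into a $(t,r)$-defender with size overhead $O(n^{2r})$. Assume INSEP$_\gamma$ for every $\gamma<1$. Then for each $\varepsilon>0$, some task family has $(a,b)$-defenders of size $S_0=\mathrm{poly}(n)$, while all its $(t,r)$-defenders have size at least $n^{2r-\varepsilon}S_0$.*

The assumption in part 2 is a strong one. It says that trying all witnesses is essentially optimal for some pairs, and it is used nowhere else.

## 5 Evaluation

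We evaluate the theorems analytically on two questions raised by existing defenders.

### RQ1: How many pre-deployment patches does a round-trip certificate require?

**Corollary 1 (Round-trip certification).**

1. *$(0,3)\Rightarrow(1,1)$ holds unconditionally.*
2. *$(0,2)\Rightarrow(1,1)$ holds if and only if INSEP fails. Under INSEP, there are balanced distributions on which an efficient defender has certified accuracy 1 against two patches, while every efficient defender has round-trip certified accuracy at most $1/2+o(1)$.*
3. *$(1,1)\Rightarrow(0,2)$ holds if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.*
4. *There is a polynomial-time algorithm that turns every 2-sound defender into a $(1,1)$-defender for its certified samples if and only if $\mathsf P=\mathsf{NP}$.*

Round-trip certification and two-patch certification have the same condition in MRCert, and they are equivalent with unlimited computation. If one-way functions exist, neither implies the other for efficient defenders.

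### RQ2: How much of a certificate is guaranteed to survive one patch?

The table lists the radii $r$ that can always be certified after one patch, given pre-deployment certification against $b$ patches. The last column follows from Theorem 3(1).

| $b$ | Unlimited computation | Efficient defenders, under INSEP$_\gamma$ |
|---|---|---|
| constant | $r\le b-1$ | $r\le\lfloor(b-1)/2\rfloor$ |
| $\sqrt n$ | $r\le b-1$ | $r=O(1)$ |
| $\lfloor n/\log n\rfloor$ | $r\le b-1$ | $r=O(\log n/\log\log n)$ |
| $\lfloor n/64\rfloor$ | $r\le b-1$ | $r=O(\log n)$ |

### Summary and discussion

Certified accuracy on benign samples does not determine the attainable post-deployment certified accuracy. A method that improves on Lemma 1 must use some structure of the task or of the defender, as MRCert does.

Our hard tasks are synthetic and our bounds are asymptotic, so they do not predict the size of the gap on natural images. We treat two labels. We leave open the classification for growing budgets with $t\le a$.

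## 6 Related Work

Certified patch defenses began with interval bounds [Chiang et al., 2020] and continued with smoothing [Levine and Feizi, 2020] and masking [Xiang et al., 2022]. The closest works are Yatsura et al. [2023], who introduced post-deployment patch certificates, and Zhou et al. [2026], who obtained them for masking. Both construct particular defenders. Equation (1) adapts PatchCleanser, and Property 1 parallels the inefficient reductions between detection and classification of Tramèr [2022].

Katz et al. [2017] and Marro and Lombardi [2023] prove hardness for verifying a given network or training a given architecture. Bubeck et al. [2019] and Degwekar et al. [2019] construct tasks on which robust classifiers are hard to learn or to compute. Their device of a helpful feature that a small perturbation erases is a precursor of our record. Garg et al. [2020] place cryptographic evidence inside samples. Goldwasser et al. [2022] make backdoored models indistinguishable from clean ones. To our knowledge, no earlier work separates the certification of benign samples from that of their patched neighbors over all efficient defenders.

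Several of our tools are standard. Lemma 5 is a minimax argument in the style of Lipton and Young [1994] and Impagliazzo [1995]. Encoding a witness so that a large set contains few encodings is the disperser idea of Umans [1999], and Lemma 4 realizes it by sequential decoding of a random tree code [Wozencraft, 1957]. Corollary 1(4) uses a self-reduction familiar from promise problems [Even et al., 1984].

## 7 Conclusion

Post-deployment patch robustness certification is harder than pre-deployment certification exactly when inseparable NP pairs exist. In that case, a round-trip certificate costs three patches in general, and one blank patch can remove almost all of an efficiently certifiable radius. Under exponential hardness, what always survives is what double masking recovers.

## Appendix A: Formal Proof

### Property 1 (Conversion with unlimited computation)

*Proof.* Let $t+r\le a+b$. The given $g$ equals $y$ on $\mathbb A^{a+b}(X_y)$. Hence $\langle g,c^*\rangle$ is a $(t,r)$-defender, where
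$$c^*(\hat x):=[\,g\text{ is constant on }\mathbb A^r(\hat x)\,].\tag{5}$$

For the converse, mark one pixel in each of $2(a+b)+1$ tiles, and let $\nu(\hat x)$ count the marked pixels equal to 1. Let $X_0$ consist of the zero image, and $X_1$ of the image that is 1 exactly on the marked pixels. Then $g=[\nu>a+b]$ and $c=[\nu\le a\ \vee\ \nu>a+2b]$ form an efficient $(a,b)$-defender. If $t+r>a+b$, some image is within $t+r$ patches of both samples. A $(t,r)$-defender would have to give it both labels. ∎

### Lemma 1 (Conversion by masking)

*Proof.* Suppose that any $\Delta$ regions are covered by one mask of $\mathbb M$, and that each mask is a union of at most $\sigma/2$ regions. Use the defender (1). Its size is $O(|\mathbb M|^2(S+1))$.

If $\hat x\in\mathbb A^{a-\sigma}(X_y)$, every $\hat x\odot M_1\odot M_2$ lies in $\mathbb A^a(X_y)$. Thus $c'(\hat x)=1$ and $g'(\hat x)=y$.

For soundness, let $c'(\hat x)=1$ with common label $y$, and let $z\in\mathbb A^{b+\Delta}(\hat x)$. Choose a mask $M^*$ covering all but at most $b$ of the changed regions. For every mask $M$,
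$$z\odot M^*\odot M\in\mathbb A^b(\hat x\odot M^*\odot M),$$
so $g(z\odot M^*\odot M)=y$. If $y=1$, the choice $M_1=M^*$ gives $g'(z)=1$. If $y=0$, the choice $M_2=M^*$ refutes every $M_1$, so $g'(z)=0$.

It remains to choose $\mathbb M$. All unions of $\Delta$ regions give $|\mathbb M|\le|\mathbb P|^\Delta$.

Now let $\sigma\ge8\Delta$. Consider the $(2q-1)^2$ windows of side $2p$ whose offsets are multiples of $p$. There are between $n$ and $4n$ of them. Each patch region lies in a window, and each window is a union of four regions. Put $\kappa=\lfloor\sigma/(8\Delta)\rfloor\ge\sigma/(16\Delta)$, and partition the windows into $\Gamma=\lceil(2q-1)^2/\kappa\rceil$ groups of size at most $\kappa$. Since $\sigma\le n$,
$$\Delta\le\Gamma\le8n/\kappa\le128n\Delta/\sigma .$$
Take as masks the unions of $\Delta$ groups. Each is a union of at most $4\kappa\Delta\le\sigma/2$ regions, and their number is at most $\binom\Gamma\Delta\le(e\Gamma/\Delta)^\Delta\le(350n/\sigma)^\Delta$. ∎

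### Lemma 2 (Conversion by separation)

*Proof.* If a set $E$ has a polynomial-size circuit, then membership in $\mathbb A^j(E)$ has a polynomial-size verifier. The witness is an image of $E$ and a list of at most $j$ regions. Since INSEP fails, any two disjoint sets of this form have a polynomial-size separator.

Let $A_y$ be the set of images that the given defender certifies with label $y$. Put $B_y=\mathbb A^{t-a}(A_y)$, which contains $\mathbb A^t(X_y)$. Since $2(t-a)+2r\le2b$, soundness gives $B_0\cap\mathbb A^{2r}(B_1)=\emptyset$. We separate three times.

1. Obtain $E_0\supseteq B_0$ disjoint from $\mathbb A^{2r}(B_1)$.
2. By symmetry, $B_1$ is disjoint from $\mathbb A^{2r}(E_0)$. Obtain $E_1\supseteq B_1$ disjoint from $\mathbb A^{2r}(E_0)$.
3. Now $\mathbb A^r(E_0)$ and $\mathbb A^r(E_1)$ are disjoint. Obtain $g'$ equal to $y$ on $\mathbb A^r(E_y)$.

Each step increases the size polynomially. With $c'$ the indicator of $E_0\cup E_1$, the pair $\langle g',c'\rangle$ is an efficient $(t,r)$-defender. ∎

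### Lemma 3 (Repetition task)

*Proof.* For an input, let $u$ be the bitwise majority of its headers, and let $\nu$ count the tiles holding a 1-witness for $u$. Call the input *regular* if at least $n-a$ headers equal $u$. Every image within $a$ patches of a benign sample is regular, with the original $u$. Since $a+b<n/2$, applying $b$ patches to a regular input does not change $u$. It therefore changes $\nu$ by at most $b$.

*Part 1.* Let $g=[\nu>0]$. Certify the regular inputs for which $\nu>b$ or some tile holds a 0-witness for $u$. In the first case, $g=1$ after any $b$ patches. In the second case, $u$ has no 1-witness, so $g=0$ after any $b$ patches. After $a$ patches, a benign sample of label 1 has $\nu\ge t+2r-a>b$. One of label 0 retains a 0-witness, because $t>a$.

*Part 2.* Let $g=[\nu>b]$, and certify the regular inputs with $\nu=0$ or $\nu>2b$. This is $b$-sound. After $a$ patches, a benign sample of label 0 has $\nu=0$, and one of label 1 has $\nu\ge t+2r-a>2b$.

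*Part 3.* Let $I(u)$ be the image whose first $t$ tiles are blank and whose other tiles hold only the header $u$. If $u\in L_0$, then $I(u)\in\mathbb A^t(X_0)$, so it is certified with label 0.

If $u\in L_1$, blank the first $t$ tiles of a benign sample with header $u$. The resulting image $J(u)$ is certified with label 1, and it differs from $I(u)$ in at most $2r$ tiles. Hence $I(u)$ is not certified with label 0.

Each pixel of $I(u)$ is a constant or a bit of $u$, so one additional gate gives a separator. Parts 2 and 3 do not use $V_0$. ∎

### Theorem 1 (All implications for fixed budgets)

*Proof.* The condition $t+r\le a+b$ is always necessary, by Property 1.

*Row 1.* Sufficiency is Lemma 2.

*Row 2.* Suppose $t+2r\le a+b$, and pass to the $(a+b,0)$-defender $\langle g,1\rangle$. This suffices if $r=0$. Otherwise, apply Lemma 1 to it with $\Delta=r$ and $\sigma=a+b-t$.

If $t+2r>a+b$, take pairs with $\mathrm{sep}(V)=s^{\omega(1)}$ and set $q=s$. Parts 1 and 3 of Lemma 3 refute the implication.

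*Row 3.* The complement of $c^*$ in (5) has a polynomial-size verifier. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, circuits for satisfiability therefore make $c^*$ efficient.

*Row 4.* Suppose $t+2r\le a+2b$. If $r\le b$, the given defender suffices. Otherwise, apply Lemma 1 with $\Delta=r-b$ and $\sigma=a-t$.

If $t+2r>a+2b$, let $L_1$ be the satisfiable formulas of a given length, along lengths at which their circuit complexity is superpolynomial. Let $L_0$ be the complement, and set $q=s$. Parts 2 and 3 of Lemma 3 refute the implication. ∎

### Lemma 4 (Encoding by positions)

*Proof.* Put $\Lambda=10\sigma\log N$. For $j\in[k]$, independently choose $h_j:\{0,1\}^{j\beta}\to[N]$ whose values at any $\Lambda$ distinct points are independent and uniform. For this, evaluate a uniformly random polynomial of degree less than $\Lambda$ over $\mathrm{GF}(2^{k\beta+\log N})$, and keep $\log N$ bits. Every such function has a circuit of size $\mathrm{poly}(N)$.

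For $\alpha=\alpha_1\cdots\alpha_k$ with blocks of length $\beta$, let
$$D(\alpha)=\{h_j(\alpha_1\cdots\alpha_j):j\in[k]\}.$$
Given $H$, let $T_0$ consist of the empty string, and let
$$T_j=\{\pi\xi:\ \pi\in T_{j-1},\ \xi\in\{0,1\}^\beta,\ h_j(\pi\xi)\in H\}.$$
Then $T_k=\{\alpha:D(\alpha)\subseteq H\}$.

Fix $j$ and $H$ with $|H|\le2\sigma$. Condition on $h_1,\dots,h_{j-1}$, and suppose $|T_{j-1}|<\Lambda$. There are fewer than $\Lambda2^\beta$ candidates for $T_j$, so
$$\Pr[|T_j|\ge\Lambda]\le\binom{\Lambda2^\beta}{\Lambda}\Big(\frac{2\sigma}N\Big)^\Lambda\le\Big(\frac{2e\sigma2^\beta}N\Big)^\Lambda\le(e/4)^\Lambda<N^{-5\sigma}.$$
The last step uses $(e/4)^2<1/2$. There are at most $k(N+1)^{2\sigma}\le N^{5\sigma}$ choices of $(j,H)$. Hence some choice of $h_1,\dots,h_k$ keeps every such $T_j$ smaller than $\Lambda$.

Fix that choice. The decoder computes the lists in order, truncating each to $\Lambda$ entries. No truncation occurs when $|H|\le2\sigma$. It uses at most $k\Lambda2^\beta=\mathrm{poly}(N)$ hash evaluations. ∎

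### Lemma 5 (Hard distributions)

*Proof.* Both sets are nonempty, since $\mathrm{sep}(V)>0$. Consider the finite zero-sum game in which the minimizer picks $(u_0,u_1)\in L_0\times L_1$ and the maximizer picks a circuit $F$ of size at most $S$. The payoff is $F(u_1)-F(u_0)$.

If the value is at most $\eta$, the marginals of an optimal minimizing strategy are the required distributions, because the circuit class is closed under negation.

Otherwise, the minimax theorem gives a distribution over circuits such that $\phi(u)=\mathbb E\,F(u)$ satisfies $\min_{L_1}\phi-\max_{L_0}\phi>\eta$. Sample $\lceil2(s+2)/\eta^2\rceil$ circuits independently. By Hoeffding's inequality, their average at a fixed $u$ differs from $\phi(u)$ by at least $\eta/2$ with probability at most $2e^{-s-2}<2^{-s}$. Some sample is therefore accurate at every instance. Thresholding its sum gives a separator of size $O(Ss/\eta^2)$, a contradiction for large enough $K$. ∎

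### Lemma 6 (Hole task)

*Proof.* **Label recovery.** On an input, compute the bitwise majority header $(u,v_1,\dots,v_N)$. Let $H$ be the set of slots $i$ that do not hold a 1-witness for $v_i$. Form two kinds of candidates:

- the string in the $\omega$ field of each of the first $t$ tiles;
- each string that the decoder lists on $H$, extended by every $\ell$-bit suffix and cut to length $m$.

Let $g$ return 1 exactly when some candidate is a 1-witness for $u$.

We claim that $g(z)=y$ whenever $\rho$ is valid with label $y$ and at most $a+b=t+\sigma$ tiles of $z$ differ from those of $x(\rho)$. The majority header of $z$ is that of $x(\rho)$. There are three cases.

*Case 1: $y=0$.* The instance $u$ has no 1-witness, so $g(z)=0$.

*Case 2: $y=1$ and one of the first $t$ tiles is unchanged.* That tile supplies $\omega$, so $g(z)=1$.

*Case 3: $y=1$ and all of the first $t$ tiles are changed.* At most $\sigma$ slots are changed, so $|H|\le k+\sigma\le2\sigma$. For $i\in D(\omega)$ we have $v_i\in L_0$, so no content of slot $i$ is a key. Thus $D(\omega)\subseteq H$. By Lemma 4, $\omega$ is a candidate, and $g(z)=1$.

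**Certification.** Let $c(\hat x)=1$ exactly when one of the first $t$ tiles holds a valid record $\rho$ such that at most $a$ tiles of $\hat x$ differ from those of $x(\rho)$. By the claim, $g$ is then constant on $\mathbb A^b(\hat x)$. Since $a<t$, every image within $a$ patches of a benign sample retains a copy of its record and is certified with the correct label.

Testing the decoded candidates takes $O(2^\ell\sigma s\log n)$ gates. Everything else takes $\mathrm{poly}(n,s)$ gates.

**Lower bound.** We define four random images, all with the first $t$ tiles blank.

- $Z_0$ is drawn from $\mathbb D_{pat}$ conditioned on label 1.
- For $Z_1$, draw $u$ and *all* $v_i$ independently from $\mu_1$, with witnesses $\omega$ and $\omega_i$. Write the header in each remaining tile, and write the keys in the slots outside $D(\omega)$.
- $Z_2$ is obtained from $Z_1$ by also writing the keys in the slots of $D(\omega)$.
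- $Z_3$ is drawn from $\mathbb D_{pat}$ conditioned on label 0.

Let $F$ be a circuit of size at most $S+1$.

To compare $Z_0$ with $Z_1$, condition on $(u,\omega)$ and on $(v_i,\omega_i)$ for $i\notin D(\omega)$. These have the same law in both images. Every pixel is now a constant or a bit of some $v_i$ with $i\in D(\omega)$, since the witnesses of these instances appear in neither image. Changing these instances from $\mu_0$ to $\mu_1$ one at a time gives
$$|\mathbb E\,F(Z_0)-\mathbb E\,F(Z_1)|\le k\eta.\tag{6}$$

The image $Z_2$ has a key in every slot, so it does not use $\omega$. Condition on all $(v_i,\omega_i)$. Then $Z_2$ and $Z_3$ are the same function of $u$, with every pixel a constant or a bit of $u$. Here $u\sim\mu_1$ for $Z_2$ and $u\sim\mu_0$ for $Z_3$. Hence
$$|\mathbb E\,F(Z_2)-\mathbb E\,F(Z_3)|\le\eta.\tag{7}$$

Finally, $Z_2\in\mathbb A^k(Z_1)$ always holds.

Fix an $r$-sound defender of size at most $S$. Let $P_y$ indicate that it returns $y$, and $C_y$ that it certifies with label $y$. These functions have size at most $S+1$.

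If $k\le2r$, soundness gives $C_1(Z_1)+C_0(Z_2)\le1$. By (6) and (7),
$$2\,acc_{cert}=\mathbb E\,C_1(Z_0)+\mathbb E\,C_0(Z_3)\le1+(k+1)\eta,$$
which is (3).

If $k\le r$, soundness gives both $C_1(Z_1)+P_0(Z_2)\le1$ and $P_1(Z_1)+C_0(Z_2)\le1$. Adding them and applying (6) and (7) gives $2(acc_{clean}+acc_{cert})\le2+2(k+1)\eta$, which is (4). ∎

### Theorem 2 (Dichotomy for post-deployment certification)

*Proof.* Part 1 is Lemma 2 with $a=0$.

For part 2, take pairs with $\mathrm{sep}(V)=s^{\omega(1)}$, and set $q=\lceil s^{1/(2\varepsilon)}\rceil$. Then $s\le n^\varepsilon$ and $n=s^{O(1)}$. Use the hole task with
$$a=0,\qquad b=\lfloor n/64\rfloor,\qquad t=1,\qquad k=s .$$
For large $n$ we have $k\le\sigma=b-1$. Also $\ell=0$, because $m\le s\le k\beta$. Lemma 6 thus gives an efficient $(0,b)$-defender.

With $\eta=n^{-2}$, Lemma 5 gives distributions that are $(n^{\omega(1)},\eta)$-indistinguishable. Since $\lceil n^\varepsilon\rceil\ge k$ and $(k+1)\eta\le1/n$, inequality (4) gives the stated bound.

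If one-way functions exist, use the pair of §2.3, and let $\mu_y$ be the law of $G(\omega)\oplus yz$ for uniform $\omega$. Every polynomial-size circuit distinguishes these distributions with negligible advantage. They can be sampled together with their witnesses, and $D$ has a small circuit. Hence the records can be sampled efficiently. ∎

### Theorem 3 (Optimality of masking)

*Proof.* **Upper bounds.** Apply Lemma 1 with $\Delta=r$ to the $(a+b,0)$-defender $\langle g,1\rangle$. If $\sigma\ge8r$, the overhead is $O((350n/\sigma)^{2r})$. This proves the upper bound in part 2.

Under the conditions of part 1, we have $r=O(\log n)$, since $n/\sigma\ge64$. The overhead above is then polynomial. At sizes where $\sigma<8r$, we have $\sigma=O(\log n)$ and therefore $r=O(1)$. At those sizes the overhead $O(|\mathbb P|^{2r})$ is polynomial.

**A common lower bound.** Suppose $2r\le\sigma$. Use the hole task with $k=2r$ and an INSEP$_\gamma$ pair with $m\ge k$. Put $\eta=1/(2(k+1))$. A $(t,r)$-defender of size $S$ has $acc_{cert}=1$ on $\mathbb D_{pat}$, whereas (3) would give at most $3/4$. So no $(S+1,\eta)$-indistinguishable distributions exist. By Lemma 5,
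$$S+1\ge\frac{\eta^2\,\mathrm{sep}(V)}{Ks}\ge\frac{2^{\gamma m}}{\mathrm{poly}(m)}.\tag{8}$$

**Necessity in part 1.** Suppose $2r>\sigma$ for infinitely many $n$. At these sizes $a+b<t+2r\le n$. Parts 1 and 3 of Lemma 3, with $m=n$, refute the implication.

Otherwise, suppose $r\log(n/\sigma)$ is not $O(\log n)$, and restrict to sizes along which it is $\omega(\log n)$. Choose $m=2r\beta$. Then $\ell=0$ and $m\le n\log n$, so the hole task has efficient $(a,b)$-defenders. By (2), $m=\omega(\log n)$, so the bound (8) is superpolynomial.

**Lower bound in part 2.** Choose an absolute constant $K_0$ such that the $\mathrm{poly}(n,s)$ term of Lemma 6 is at most $n^{K_0}$ whenever $s\le n$. Set $\ell=\lceil K_0\log n\rceil$ and $m=2r\beta+\ell$. Since $\sigma$ is fixed, $2^m=\Theta(n^{2r}2^\ell)$ and $m=\Theta(\log n)$.

Choose $\gamma<1$ with $2^{(1-\gamma)m}\le n^{\varepsilon/2}$ for large $n$. The pair has size $s=n^{o(1)}$, so the $(a,b)$-defender has size $S_0\le2^\ell n^{o(1)}$. By (8), every $(t,r)$-defender has size at least $n^{2r-\varepsilon/2-o(1)}2^\ell$. This exceeds $n^{2r-\varepsilon}S_0$ for large $n$. ∎

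### Corollary 1 (Round-trip certification)

*Proof.* The implications in parts 1–3 are cases of Theorem 1.

For the accuracy bound, use the repetition task with $t=r=1$, $q=s$ and $\mathrm{sep}(V)=s^{\omega(1)}$. Draw headers from the distributions of Lemma 5 with $\eta=1/n$. In the notation of the proofs above, 1-soundness gives $C_0(I(u))+C_1(J(u))\le1$ for every $u\in L_1$. For an efficient defender and large $n$, indistinguishability then gives
$$\mathbb E_{\mu_0}C_0(I(u))+\mathbb E_{\mu_1}C_1(J(u))\le1+1/n .$$
A correctly round-trip certified sample remains correctly certified after its first tile is blanked, so the bound follows.

For part 4, if $\mathsf P=\mathsf{NP}$, a circuit for (5) can be constructed in polynomial time.

Conversely, suppose the algorithm exists, and let $\varphi$ be a satisfiable formula. Let $V_y(u,\omega)=\varphi(y,\omega)$, where $y$ is substituted for the first variable and $u$ is a dummy bit. Construct the defender of Lemma 3(1) with $(a,b)=(0,2)$, $t=r=1$ and $n=9$. Run the algorithm on it within its time bound, and evaluate the separator of Lemma 3(3) at $u=0$. If the run fails, return an arbitrary bit.

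If exactly one restriction of $\varphi$ is satisfiable, then $V$ is a pair and the result selects that restriction. If both are satisfiable, either result is acceptable. Repeating this for each variable finds a satisfying assignment whenever one exists. Hence $\mathsf P=\mathsf{NP}$. ∎

## Appendix B: The Subtlety in the Design

*The choice of a blank patch.* Both hard tasks are attacked by blanking. For fixed $t$, blanking is the only obstacle to a lossless conversion. Suppose that a $b$-sound defender, with $b\ge t$, correctly certifies every benign sample with any $t$ regions blanked. Keep $g$, and certify $\hat x$ when some mutant $z$ with $t$ blanked regions is certified. This is $(b-t)$-sound, because $\mathbb A^{b-t}(\hat x)\subseteq\mathbb A^b(z)$. It certifies every sample with $t$ patches, because one mutant blanks them all.

*The scope of soundness.* One might require a certificate to guarantee only that $g(\hat x)=g(x)$ for the *benign* samples $x$ within $r$ patches of $\hat x$. This does not avoid the lower bounds. Mix the data distribution with an arbitrarily small amount of a distribution of full support. The weaker requirement then coincides with $r$-soundness, while all accuracies change by an arbitrarily small amount.

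## Appendix C: Extension to Randomized Certificates

Consider a randomized circuit of size at most $S$ that either abstains or certifies a label for some function $g$, which need not be efficient. Suppose that on every input $\hat x$, with probability at most $\delta$, it certifies a label $y$ although $g$ is not identically $y$ on $\mathbb A^r(\hat x)$. This covers sampling-based smoothing.

Inequalities (6) and (7) still hold, by averaging over the coins. If $k\le2r$, then for each outcome of $(Z_1,Z_2)$, a certificate for label 1 at $Z_1$ and a certificate for label 0 at $Z_2$ cannot both be true. Hence $\mathbb E\,C_1(Z_1)+\mathbb E\,C_0(Z_2)\le1+\delta$, and (3) holds with an additional term $\delta/2$. On the patched samples of Theorem 2, efficient randomized defenders therefore have certified accuracy at most $(1+\delta)/2+o(1)$.
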